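# A Direct Proof of the Integrality Gap of the Path Packing Formulation for Wavelength Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit a theorem of Koster and Zymolka, by which the linear relaxation of the path packing formulation can have value zero although a wavelength converter is needed. For instances with unit wavelength capacities and unit demands, we show by subtracting one constraint per path from the objective that the solutions of value zero are the colorings of the conflict graph with the available wavelengths. This holds for integer and fractional solutions alike, so one argument gives both assertions of the theorem and their converses. We also replace the Kneser graph in the accompanying example by a nine-vertex graph, which removes the appeal to the theorems of Lovász and Vizing.

## 1 Introduction

Lightpaths that share a fiber of an optical network need different wavelengths on that fiber. A lightpath may change its wavelength at an intermediate node, but each change costs a converter. Given the routes, the Minimum Converter Wavelength Assignment Problem (MCWAP) asks for an assignment with the fewest changes.

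The relation between converter-free assignment and vertex coloring is classical, cf. Chlamtac, Ganz, and Karmi [2]. Building on the stable set formulation of Mehrotra and Trick [6], Koster and Zymolka [3] modeled MCWAP by packings of subpaths. In their experiments, the linear relaxation attained the optimum whenever the latter was known. Their main theorem [3, Theorem 1] shows that this is not a general law: every graph whose chromatic number exceeds its fractional chromatic number by at least one yields an instance with relaxation value zero and positive optimum.

Their proof, the only one we know, is short but has two separate parts. For the relaxation, a solution is constructed and checked against the constraints. For the integer program, one passes from its solutions to wavelength assignments, and from these to vertex colorings [3, Lemma 4]. A concrete instance is then obtained from Lovász's theorem on Kneser graphs [5] and Vizing's edge coloring theorem [7].

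In this paper, we replace both parts by a single computation inside the formulation, which needs neither the lemma nor the passage through wavelength assignments. The formulation, the network construction, and the idea of using stable sets as path packings are taken from [3]. The simplification consists of the common treatment of the two programs (Section 3) and an elementary instance (Section 4). No proof below depends on a cited result.

## 2 Problem Description

An instance consists of a network $\mathcal N=(N,L)$, possibly with parallel links, a set $\Lambda$ of wavelengths, and a set $\mathcal P$ of paths. As in the theorem of Koster and Zymolka, capacities and demands are one throughout: each wavelength is available once per link ($\kappa_\ell=1$), and each path carries one lightpath ($d_p=1$).

We write $L(p)$ for the links of a path $p$ and $\mathcal S_p$ for its subpaths with at least one link, including $p$ itself. Let $\mathcal S=\bigcup_{p\in\mathcal P}\mathcal S_p$. A *path packing* is a set of pairwise link-disjoint members of $\mathcal S$, and $\Phi$ denotes the collection of all path packings.

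The *conflict graph* has vertex set $\mathcal P$, with two paths adjacent if they have a link in common. Its stable sets are thus the path packings contained in $\mathcal P$.

## 3 Mathematical Formulations

We state both formulations with variables in a domain $D$. The choice $D=\mathbb Z_0^+$ gives the integer program, and $D=\mathbb R_0^+$ gives its linear relaxation.

### 3.1 Stable Set Formulation

Let $\mathcal B$ be the collection of stable sets of a graph $G=(V,E)$, including the empty set. The program

$$\min\Big\{\sum_{B\in\mathcal B}x_B \;:\; \sum_{B\in\mathcal B:\,v\in B}x_B=1\ \ \forall v\in V,\quad x_B\in D\Big\}\tag{1}$$

defines the chromatic number $\chi(G)$ for $D=\mathbb Z_0^+$ and the fractional chromatic number $\chi^*(G)$ for $D=\mathbb R_0^+$.

In [3], $\chi^*(G)$ is defined by covering, that is, with "$\ge 1$" in place of "$=1$". The value is the same. Indeed, if $v$ is covered with total weight $a>1$, move the share $1-1/a$ of the weight of each $B\ni v$ to $B\setminus\{v\}$. Now $v$ is covered exactly once, while the objective and the coverage of all other vertices are unchanged.

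### 3.2 Path Packing Formulation

Converters cut a path into subpaths of constant wavelength, and $k$ pieces cost $k-1$ converters. The variable $y_p^s$ selects $s$ as a piece of $p$, and $x_\phi$ counts the wavelengths that carry the packing $\phi$. With unit capacities and demands, the formulation [3, (6)–(10)] reads:

$$\min\ \sum_{p\in\mathcal P}\Big(\sum_{s\in\mathcal S_p}y_p^s-1\Big)\tag{2}$$

$$\text{s.t.}\quad\sum_{s\in\mathcal S_p:\,\ell\in L(s)}y_p^s=1\qquad\forall p\in\mathcal P,\ \ell\in L(p)\tag{3}$$

$$\sum_{\phi\in\Phi:\,s\in\phi}x_\phi=\sum_{p\in\mathcal P:\,s\in\mathcal S_p}y_p^s\qquad\forall s\in\mathcal S\tag{4}$$

$$\sum_{\phi\in\Phi}x_\phi\le|\Lambda|\tag{5}$$

$$y_p^s,\ x_\phi\in D\tag{6}$$

We denote the optimum by $z_P$ for $D=\mathbb Z_0^+$ and by $z_P^*$ for $D=\mathbb R_0^+$. An infeasible program has value $+\infty$.

### 3.3 Comparison

Requiring value zero turns the second formulation into the first, in either domain:

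**Theorem 1** *Consider an instance with unit capacities and demands and with conflict graph $G$. Then $z_P^*$ and $z_P$ are nonnegative, and*

$$z_P^*=0\iff\chi^*(G)\le|\Lambda|,\qquad\qquad z_P=0\iff\chi(G)\le|\Lambda|.$$

**Proof:** For any link $\ell$ of a path $p$, equation (3) rewrites the contribution of $p$ to the objective as

$$\sum_{s\in\mathcal S_p}y_p^s-1=\sum_{s\in\mathcal S_p:\,\ell\notin L(s)}y_p^s\ \ge\ 0 .$$

Every proper subpath of $p$ misses some link of $p$. Hence $y\ge0$ satisfies (3) with value zero if and only if $y_p^p=1$ for all $p$ and all other entries vanish.

For this $y$, the right hand side of (4) is $1$ for $s\in\mathcal P$ and $0$ otherwise. So (4) says precisely that $x$ is supported on packings contained in $\mathcal P$, the stable sets of $G$, and covers each vertex exactly once. With (5), the solutions of value zero therefore correspond to the solutions of (1) over $D$ of value at most $|\Lambda|$. $\square$

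The instance of Koster and Zymolka is built from a graph $G=(V,E)$ and any partition of $E$ into matchings $E_1,\dots,E_c$. The network $\mathcal N_G$ has nodes $n_1,\dots,n_{c+1}$. Between $n_i$ and $n_{i+1}$ there is one link for each edge of $E_i$ and one for each vertex missed by $E_i$. For $v\in V$, the path $p_v$ runs from $n_1$ to $n_{c+1}$. In step $i$, it takes the link of the edge of $E_i$ at $v$, or the link of $v$ if there is no such edge.

The construction prescribes unit demands, so the paths are understood to be distinct. For a simple graph this is automatic if $c\ge2$. If $c\le 1$, then $\chi^*(G)=\chi(G)$, which the hypothesis below excludes.

**Corollary 1** (Koster and Zymolka [3, Theorem 1]) *Suppose that $\chi^*(G)\le\chi(G)-1$. Then the instance on $\mathcal N_G$ with unit capacities and $|\Lambda|=\chi(G)-1$ has $z_P^*=0$ and $z_P>0$.*

**Proof:** Two paths $p_v$ and $p_w$ share their $i$-th link exactly if $vw\in E_i$, so the conflict graph is $G$. Apply Theorem 1 with $\chi^*(G)\le|\Lambda|<\chi(G)$. $\square$

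## 4 A Small Instance

To see that a gap actually occurs, we need a graph that satisfies the hypothesis of Corollary 1. Take a complete bipartite graph with sides $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$, add a triangle $t_1t_2t_3$, and join each $t_i$ to $a_i$ and $b_i$. Call the result $H$. In the sequel, $\{i,j,k\}=\{1,2,3\}$.

We do not claim this graph as new. It is the $3\times3$ grid on the Klein bottle, and colorings of such quadrangulations are studied by Archdeacon et al. [1]. Other small graphs satisfying the hypothesis are known as well, e.g., the Grötzsch graph, cf. [4, 8]. We choose $H$ because it is quickly verified.

**Lemma 1** *The graph $H$ has $\chi^*(H)\le3$ and $\chi(H)=4$.*

**Proof:** Every vertex lies in exactly two of the six stable sets $\{t_i,a_j,a_k\}$ and $\{t_i,b_j,b_k\}$. Weight $\frac12$ on each of them gives $\chi^*(H)\le 3$.

In a 3-coloring, the two sides of the bipartite graph would use disjoint sets of colors, so one side would have a single color. Each $t_i$ has a neighbor on that side, which leaves only two colors for the triangle. Thus $\chi(H)\ge4$. A 4-coloring is given by

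$$\{t_1,a_2,a_3\},\quad\{t_2,b_1,b_3\},\quad\{t_3,a_1\},\quad\{b_2\}.\qquad\square$$

The 18 edges of $H$ are partitioned into the five matchings

$$E_i=\{t_ia_i,\ t_jt_k,\ a_jb_k,\ a_kb_j\}\qquad(i=1,2,3),$$

$$E_4=\{t_1b_1,t_2b_2,t_3b_3\},\qquad E_5=\{a_1b_1,a_2b_2,a_3b_3\}.$$

The network $\mathcal N_H$ therefore has 6 nodes and $\sum_{m=1}^5(9-|E_m|)=27$ links. With three wavelengths, Corollary 1 gives $z_P^*=0<z_P$.

In fact, $z_P=1$. Assign wavelengths 1, 2, 3 to the paths of the first three color classes above. The remaining path $p_{b_2}$ meets wavelengths 1, 3, 2, 1 on its links 1, 3, 4, 5, respectively, and is alone on link 2. It can thus use wavelength 2 on its first three links and wavelength 3 on its last two.

Table 1 compares this instance with the one in [3].

| graph | lightpaths | nodes | links | wavelengths | results quoted |
|---|---|---|---|---|---|
| $KG_{8,3}$ [3] | 56 | 12 | 336 | 3 | Lovász [5], Vizing [7] |
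| $H$ | 9 | 6 | 27 | 3 | none |

Table 1: Two instances with $z_P^*=0<z_P$

## 5 Concluding Remarks

In this paper, we derived the theorem of Koster and Zymolka from one observation: with unit capacities and demands, the path packing formulation at value zero is the stable set formulation with at most $|\Lambda|$ colors. The fractional solutions obtained this way are those written down in [3], and the proof shows that there are no others of value zero.

The hypothesis of their theorem is also necessary. For the instance on $\mathcal N_G$ with $|\Lambda|=\chi(G)-1$, Theorem 1 gives $z_P^*>0$ whenever $\chi^*(G)>\chi(G)-1$. The argument does not bound the difference $z_P-z_P^*$, which remains a separate question.

## References

[1] D. Archdeacon, J. Hutchinson, A. Nakamoto, S. Negami, and K. Ota. Chromatic numbers of quadrangulations on closed surfaces. *Journal of Graph Theory*, 37:100–114, 2001.

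[2] I. Chlamtac, A. Ganz, and G. Karmi. Lightpath communications: An approach to high bandwidth optical WAN's. *IEEE Transactions on Communications*, 40(7):1171–1182, 1992.

[3] A. M. C. A. Koster and A. Zymolka. Linear programming lower bounds for minimum converter wavelength assignment in optical networks. ZIB-Report 04–41, Zuse Institute Berlin, 2004.

[4] M. Larsen, J. Propp, and D. Ullman. The fractional chromatic number of Mycielski's graphs. *Journal of Graph Theory*, 19:411–416, 1995.

[5] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory Series A*, 25:319–324, 1978.

[6] A. Mehrotra and M. A. Trick. A column generation approach for graph coloring. *INFORMS Journal on Computing*, 8:344–354, 1996.

[7] V. G. Vizing. On an estimate of the chromatic class of a p-graph (Russian). *Diskret. Analiz.*, 3:25–30, 1964.

[8] E. W. Weisstein. Fractional chromatic number. *MathWorld*. https://mathworld.wolfram.com/FractionalChromaticNumber.html.
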